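# A Sharp Prediction-Error Threshold for Data-Driven Control of Observable Nonlinear Systems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that predicts the next output from the last $L$ inputs and outputs has hidden dynamics whenever its window holds more output values than the plant has states. Noise-free data do not determine these dynamics. We show that accuracy on noisy data forces them to be stable.

Consider a smooth nonlinear plant that is observable from $L$ samples on a compact region and has small, bounded, white process and measurement noise. Suppose a predictor with two bounded derivatives has, throughout the region, a one-step mean-square error matrix within a fixed factor $1+\eta$ of the optimum. If
$$\eta<\tan^2\frac{\pi}{2L+2},$$
then its hidden dynamics are locally exponentially stable, up to an error of the order of the noise. The threshold depends only on $L$ and is sharp for every $L\ge2$. Below it, robust optimal control of the model is equivalent to robust optimal control of the plant within the region, for every cost and horizon, up to a constant factor in the disturbance level. Least squares over a sufficiently large smoothness class meets the threshold, given enough noisy open-loop records covering the region.

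## I. Introduction

Predictive control needs a model that stays valid over many steps, under inputs chosen by an optimizer. When the state is not measured, a common approach is to regress the next output on the last $L$ inputs and outputs, and to treat this window as the state. The model is fitted for one step and then iterated.

For a plant with $n$ states and $p$ outputs, the noise-free output windows for given inputs fill only an $n$-dimensional surface in $\mathbb R^{pL}$. Usually $pL>n$, because $n$ is unknown and because global reconstruction of a nonlinear state typically needs extra samples [2]. The model then has *hidden dynamics* transverse to this surface, which have no counterpart in the plant. If they are unstable, a model can fit all noise-free data perfectly and still make a feasible control problem infeasible.

Li, Simpson-Porco and Smith [1] met this issue in proving that a data-driven controller is equivalent to stochastic model predictive control. For linear time-invariant (LTI) plants and noise-free data, they showed that the non-minimal model given by the pseudo-inverse is stabilizable [1, Lemma 5]. Their proof uses the product of a shift and an orthogonal projection. They left the analysis of noisy data open, and their case study is nonlinear.

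That lemma suggests a general question: *how accurate must a learned one-step model be before it can replace a nonlinear plant in control design?*

*Related Work:* For linear plants, predictive controllers can be built from Hankel matrices [3], and redundant coordinates can be removed by constructing a smaller state [4]. Noisy data are treated in [5], [6]. For nonlinear plants, the guarantees in [7], [8] assume that the plant is given in autoregressive form and impose stabilizing conditions on the learned model. The guarantees in [9] assume an approximate linear embedding.

The closest mathematical work concerns optimal linear prediction. The extraneous zeros of a minimum-norm predictor are stable [10], and predictor zeros can be located using numerical ranges [11]. Inverses of optimal time-varying prediction-error filters are exponentially stable under covariance conditions [12]. The constant $\cos\frac{\pi}{L+1}$ used below goes back to Fejér [13]. It is the largest lag-one correlation of a moving average with $L$ terms [14] and the numerical radius of a truncated shift [15]. For scalar LTI plants and exactly optimal predictors, our rate is essentially a combination of these facts.

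In nonlinear time-series analysis, hidden dynamics appear as spurious Lyapunov exponents, which can exceed the true ones [16]. Training noise is known to act as a Jacobian penalty [17]. Its stabilizing effect on iterated models has been observed in [18], [19], and [19] traces the instability to redundant delay coordinates. We are not aware of an earlier plant-independent accuracy threshold for this effect.

*Contributions:* For smooth plants observable from $L$ samples on a compact region, we prove three results.

1. The growth rate of the linearized hidden dynamics is bounded by an explicit function of $L$ and the relative excess prediction error (Theorem 3). The plant, its order and its noise covariances do not enter this function.
2. Below the resulting threshold, and for small bias and disturbances, the model and the plant have the same constrained trajectories up to a horizon-independent factor in the disturbance level (Theorem 4). Robust optimal control and stabilizability transfer between them.
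3. For small bounded noise and open-loop records covering the region, least squares over a large smoothness class meets the threshold (Theorem 6). It uses neither the order nor the noise covariances.

The rate, the threshold and the power of the noise level in the sample size are all sharp (Proposition 7).

*Organization:* Section II states the problem, and Section III gives the results. Section IV treats sharpness, and Section V concludes. Proofs are in the appendices.

*Notation:* We write $|\cdot|$ for the Euclidean and spectral norms and $M^\dagger$ for the pseudo-inverse. Let $z_{[a,b)}:=\mathrm{col}(z_a,\dots,z_{b-1})$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the plant, the operating sets, the noise laws and other fixed parameters. They never depend on the noise level $\sigma$, the particular predictor or the horizon.

## II. Problem Statement

We consider the plant
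$$x_{t+1}=f(x_t,u_t)+\sigma w_t,\qquad y_t=h(x_t)+\sigma v_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, smooth maps $f,h$, and $\sigma\in(0,1]$. The sequences $w_t$ and $v_t$ are i.i.d. and mutually independent. They have zero mean, norm at most one, and covariances $\Sigma^{\sf w}\succeq0$ and $\Sigma^{\sf v}\succ0$. The maps, the order and the noise laws are unknown, and only $u_t,y_t$ are measured. The plant may be unstable.

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be compact convex sets with nonempty interior, and let $\mathcal Y\subset\mathbb R^p$ be compact. The constraints are $u_t\in\mathcal U$ and $y_t\in\mathcal Y$. Define the windows $\mathbf u_t:=u_{[t,t+L)}$ and $\mathbf y_t:=y_{[t,t+L)}$.

A *segment* is an initial state together with $L$ inputs:
$$s=(x,\mathbf u)\in\mathcal S:=\mathcal X\times\mathcal U^L .$$
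Its noise-free outputs are $H(s):=y_{[0,L)}$ and $H_+(s):=y_L$. Let $\mathcal O(s):=\partial_xH(s)$ and $\mathcal O_+(s):=\partial_xH_+(s)$. The following is assumed throughout.

**Assumption 1 (Observability and Operating Region).**

(a) For each $\mathbf u\in\mathcal U^L$, the map $H(\cdot,\mathbf u)$ is injective on $\mathcal X$. The matrix $\mathcal O(s)$ has full column rank on $\mathcal S$.

(b) If $s\in\mathcal S$ and $H(s)\in\mathcal Y^L$, then $f(x,u_0)$ lies in the interior of $\mathcal X$.

Part (b) says that the state stays in $\mathcal X$ while the constraints hold. Every observable LTI plant with lag at most $L$ satisfies the assumption when $\mathcal X$ is a large ball.

### A. Robust Optimal Control: A Model-Based Benchmark

A sequence $(u_t,y_t)_{0\le t\le\tau}$, with $L\le\tau\le\infty$, is *admissible* if all its inputs lie in $\mathcal U$ and $y_t\in\mathcal Y$ for $t<\tau$. It is a *$\delta$-trajectory of the plant* if there are states with $x_0\in\mathcal X$ and
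$$|x_{t+1}-f(x_t,u_t)|\le\delta,\qquad |y_t-h(x_t)|\le\delta .$$

Fix a horizon $N$ with $L\le N\le\infty$. Fix also a measured initial window in $\mathcal U^L\times\mathcal Y^L$, produced by (1) from some $x_0\in\mathcal X$. A policy $\pi$ chooses $u_t\in\mathcal U$ causally from the measurements for $t\ge L$.

Let $J$ be any cost on input-output sequences over this horizon that equals $+\infty$ when some $y_t\notin\mathcal Y$. Let $J^{\sf P}_\delta(\pi)$ be the supremum of $J$ over the $\delta$-trajectories of the plant that start with the given window and obey $\pi$. The benchmark design minimizes $J^{\sf P}_\delta$, which requires $f$ and $h$.

### B. Objective: An Equivalent Learned Model

Let $\mathcal G_M$ be the set of $C^2$ maps $g:\mathbb R^{(m+p)L}\to\mathbb R^p$ for which $g(0)$ and the first two derivatives are bounded by $M$. Each predictor $g$ defines the model
$$y_{t+L}=g(\mathbf u_t,\mathbf y_t). \tag{2}$$
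A *$\delta$-trajectory of the model* satisfies (2) with an error of at most $\delta$ at each step. Using these trajectories in place of those of the plant defines $J^{\sf M}_\delta(\pi)$.

The size of the hidden part of the model state is
$$d_t:=\min_{x\in\mathcal X}|\mathbf y_t-H(x,\mathbf u_t)| .$$
We seek a condition on the one-step error of $g$ that keeps $d_t$ small and makes $J^{\sf M}$ a valid substitute for $J^{\sf P}$.

**Remark 1 (Noise-Free Data Are Not Enough).** Adding to $g$ a function that vanishes on all noise-free windows leaves its fit to such data unchanged. In Section IV, such a change places a hidden mode at any real value.

## III. Hidden Dynamics and Equivalence

We first identify the smallest one-step error. We then bound the hidden dynamics by the excess over this error, deduce the equivalence, and show that least squares makes the excess small.

### A. One-Step Prediction Error

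Define the bias and the output Jacobian of a predictor by
$$b_g(s):=H_+(s)-g(\mathbf u,H(s)),\qquad G_g(s):=\partial_{\mathbf y}g(\mathbf u,H(s)),$$
and let $\beta_g:=\max_{\mathcal S}|b_g|$.

Run (1) from a segment $s$, and let $\varepsilon_g:=y_L-g(\mathbf u_0,\mathbf y_0)$. Let $\mathrm{col}(\nu,\nu_+)\in\mathbb R^{pL+p}$ be the output of the plant linearized along $s$, driven by $(w,v)$ from the zero state. Taylor's theorem gives, uniformly over $g\in\mathcal G_M$, segments and noise values,
$$\varepsilon_g=b_g(s)+\sigma\big(\nu_+-G_g(s)\nu\big)+O(\sigma^2). \tag{3}$$
Define $V(s):=\mathrm{Cov}(\nu)\succ0$ and $S(s,G):=\mathrm{Cov}(\nu_+-G\nu)$.

A matrix $G$ is *exact at $s$* if $G\mathcal O(s)=\mathcal O_+(s)$. Since $\partial_xb_g=\mathcal O_+-G_g\mathcal O$, the Jacobian of an unbiased predictor is exact.

**Lemma 2 (Optimal One-Step Error).**

(a) There is an exact matrix $G_*(s)$, smooth in $s$, such that $\nu_+-G_*\nu$ is uncorrelated with $a^\top\nu$ whenever $\mathcal O^\top a=0$. With $S_*:=S(s,G_*)\succeq\Sigma^{\sf v}$, every exact $G$ satisfies
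$$S(s,G)=S_*+(G-G_*)V(G-G_*)^\top. \tag{4}$$

(b) There is a smooth, compactly supported predictor $g_*$ with $b_{g_*}=0$ and $G_{g_*}=G_*$ on $\mathcal S$.

(c) Every $g\in\mathcal G_M$ satisfies $\mathbb E[\varepsilon_g\varepsilon_g^\top]\succeq(1-C\sqrt{\beta_g}-C\sigma)\,\sigma^2S_*$. If, for some $\eta\in[0,1]$,
$$\mathbb E[\varepsilon_g\varepsilon_g^\top]\preceq(1+\eta)\,\sigma^2S_*(s)\quad\text{for all }s\in\mathcal S, \tag{5}$$
then $\beta_g\le C\sigma$ and $S(s,G_g(s))\preceq(1+\eta+C\sigma)S_*(s)$.

*Proof.* See Appendix A. ∎

Thus $\sigma^2S_*$ is, to leading order, the least error among predictors that are accurate throughout $\mathcal S$. We define the *excess* by
$$\eta(s,G):=\min\{\eta\ge0:S(s,G)\preceq(1+\eta)S_*(s)\},\qquad \eta_g:=\max_{s\in\mathcal S}\eta(s,G_g(s)).$$

### B. Stability of the Hidden Dynamics

Let $s_0,\dots,s_k\in\mathcal S$ be consecutive segments of a noise-free trajectory, and let $G_t$ be exact at $s_t$. With the inputs fixed, the linearized model is
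$$\mathbf A_t:\ \mathrm{col}(y_0,\dots,y_{L-1})\mapsto\mathrm{col}\big(y_1,\dots,y_{L-1},G_t\,y_{[0,L)}\big).$$
With $A_t:=\partial_xf(x_t,u_t)$, exactness gives
$$\mathbf A_t\,\mathcal O(s_t)=\mathcal O(s_{t+1})A_t. \tag{6}$$
Hence $\mathbf A_t$ reproduces the plant on the range of $\mathcal O$. The linearized hidden dynamics are its action modulo that range. We measure them in the seminorm
$$|\zeta|_s:=\min_\xi\big|V^{-1/2}(\zeta-\mathcal O\xi)\big|=\max\{a^\top\zeta:\ \mathcal O^\top a=0,\ a^\top Va\le1\}.$$

Let $\theta:=\pi/(L+1)$, and define
$$\rho_L(\eta):=\max_{0\le c\le\cos\theta}\Big(c+\sqrt{\eta(1-c^2)}\Big)=\begin{cases}\cos\theta+\sqrt\eta\,\sin\theta,&\eta\le\tan^2\theta,\\ \sqrt{1+\eta},&\text{otherwise.}\end{cases}$$
Then $\rho_L(\eta)<1$ exactly when
$$\eta<\eta_L:=\tan^2\frac{\pi}{2L+2}.$$

**Theorem 3 (Plant-Independent Rate).** Along any such trajectory, with $k\ge1$ and exact matrices $G_t$, let $\bar\eta:=\frac1k\sum_{t<k}\eta(s_t,G_t)$. Then, for all $\zeta\in\mathbb R^{pL}$,
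$$|\mathbf A_{k-1}\cdots\mathbf A_0\,\zeta|_{s_k}\le \mathrm e\,\rho_L(\bar\eta)^k\,|\zeta|_{s_0},$$
where $\mathrm e$ is Euler's number.

*Proof.* See Appendix B. ∎

The idea is that a hidden coordinate, evaluated on noisy data, depends only on the noise inside one window. It must therefore lose correlation with itself as the window slides. A model in which this coordinate persists makes a prediction error that could have been avoided.

**Remark 2 (Spurious Lyapunov Exponents).** Only the average excess enters Theorem 3. For an unbiased predictor and an ergodic law on noise-free trajectories in $\mathcal S$, Birkhoff's theorem bounds all $pL-n$ spurious exponents by $\log\rho_L(\mathbb E\,\eta(s,G_g(s)))$. For $g_*$ they are at most $\log\cos\theta<0$, even if the plant is chaotic.

### C. Equivalence to the Plant

We now pass to the nonlinear model and allow a nonzero bias.

**Theorem 4 (Equivalence of Trajectories).** Fix $M$, $\eta<\eta_L$ and $\rho\in(\rho_L(\eta),1)$. There are $\delta_0,C>0$ such that the following holds for every $g\in\mathcal G_M$ with $\eta_g\le\eta$ and $\beta_g\le\delta_0$, and every $\delta\in[0,\delta_0]$.

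(a) Every admissible $\delta$-trajectory of the plant is a $C(\delta+\beta_g)$-trajectory of the model.

(b) Every admissible $\delta$-trajectory of the model with $d_0\le\delta_0$ satisfies
$$d_t\le C\rho^td_0+C(\delta+\beta_g), \tag{7}$$
and is a $C(d_0+\delta+\beta_g)$-trajectory of the plant.

*Proof.* See Appendix C. ∎

By Lemma 2(c), for small $\sigma$ the theorem applies with $\beta_g=O(\sigma)$ to every $g\in\mathcal G_M$ that satisfies (5) with a fixed $\eta<\eta_L$. It does not matter how $g$ was obtained. Part (b) holds for all admissible input sequences, including those chosen by an optimizer.

**Corollary 4.1 (Equivalence of Robust Designs).** For $g$ as in Theorem 4, there is a constant $C$ such that, whenever $C(\sigma+\beta_g)\le\delta\le\delta_0$,
$$J^{\sf P}_\sigma(\pi)\le J^{\sf M}_\delta(\pi)\le J^{\sf P}_{C\delta}(\pi)$$
for every policy, cost and horizon in Section II-A. In particular, any minimizer $\hat\pi$ of $J^{\sf M}_\delta$ satisfies
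$$J^{\sf P}_\sigma(\hat\pi)\le\inf_\pi J^{\sf P}_{C\delta}(\pi).$$

The next corollary is a nonlinear counterpart of [1, Lemma 5]. Write $\mathbf z_t:=\mathrm{col}(\mathbf u_t,\mathbf y_t)$.

**Corollary 4.2 (Stabilizability and Tracking).** Fix an infinite noise-free trajectory $(u^{\sf r},y^{\sf r})$ of the plant at positive distance from the complement of $\mathcal U\times\mathcal Y$. Suppose bounded state-feedback gains uniformly exponentially stabilize the plant's linearization along it. Let $g$ be as in Theorem 4, with $\beta_g$ sufficiently small.

Then the linearization of (2) along the reference is uniformly stabilizable. Its infinite-horizon linear-quadratic feedback exists for any fixed positive definite input and output weights. Applied to the measured windows of (1), this feedback gives
$$|\mathbf z_t-\mathbf z^{\sf r}_t|\le C\kappa^t|\mathbf z_0-\mathbf z^{\sf r}_0|+C(\sigma+\beta_g)$$
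for some $\kappa<1$, provided $\sigma$ and the initial error are sufficiently small.

Both corollaries are proved in Appendix D.

### D. Use of Noisy Offline Data

**Assumption 5 (Offline Data).** The data are $T$ input-output records. Record $i$ is the response of (1) from a segment $s_i\in\mathcal S^+:=\mathcal X^+\times\mathcal U^L$. Here $\mathcal X^+\supseteq\mathcal X$ is a compact convex set on which Assumption 1(a) holds.

(a) Given the earlier segments and noise, $s_i$ has a density that is at most $c_0$ on $\mathcal S^+$ and at least $1/c_0$ on $\mathcal S$, for a fixed $c_0$.

(b) The noise in record $i$ is independent of $s_i$ and of the earlier segments and noise, taken together.

Part (a) is an excitation condition, and part (b) requires open-loop inputs within each record. The records may be dependent, and their states are not observed.

Let $\varepsilon^i_g$ be the prediction error on record $i$, and define
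$$\mathcal R(g):=\frac1T\sum_{i=1}^T|\varepsilon_g^i|^2,\qquad n_{\sf s}:=n+mL .$$
We take $g_*$ from Lemma 2 applied on $\mathcal S^+$.

**Theorem 6 (Least Squares Meets the Threshold).** Let Assumption 5 hold, and let $M$ be large enough that $g_*\in\mathcal G_M$. For any $\eta,\beta>0$ there are $\epsilon,\sigma_0,C>0$ with the following property. Suppose $\sigma\le\sigma_0$, $\alpha\in(0,1)$ and
$$T\ge C\sigma^{-n_{\sf s}/2}\log\frac1{\sigma\alpha}.$$
Then, with probability at least $1-\alpha$, every $g\in\mathcal G_M$ with
$$\mathcal R(g)\le\mathcal R(g_*)+\epsilon\sigma^2 \tag{8}$$
satisfies
$$\eta_g\le\eta,\qquad \beta_g\le\min\Big\{\beta,\ C\big(\sigma+\max_i|\varepsilon^i_g|\big)\Big\}.$$

*Proof.* See Appendix E. ∎

Any predictor that minimizes $\mathcal R$ over $\mathcal G_M$ to within $\epsilon\sigma^2$ satisfies (8). Choosing $\eta<\eta_L$ and $\beta\le\delta_0$, we see that Theorem 4 applies to least squares, with no order selection and no stability constraint.

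One may also require all residuals to be at most $K\sigma$, for a sufficiently large constant $K$. By (3), $g_*$ remains feasible. The fit then has $\beta_g=O(\sigma)$, so Corollary 4.1 holds with $\delta=O(\sigma)$.

## IV. Case Study: An Extremal Plant

Let $L\ge2$ and $a_j:=\sin((j+1)\theta)$ for $0\le j<L$. Consider the single-input, single-output plant
$$\sum_{j=0}^{L-1}a_j\,y^\circ_{t+j}=u_t,\qquad y_t=y_t^\circ+\sigma v_t, \tag{9}$$
where $v_t=\pm1$ with equal probability. With the state $y^\circ_{[t,t+L-1)}$, it is controllable and observable. Assumption 1 holds for $\mathcal X=[-2,2]^{L-1}$ and $\mathcal U=\mathcal Y=[-1,1]$.

Let $r_t:=a^\top\mathbf y_t-u_t$. For $\lambda\in\mathbb R$, define $g_\lambda$ by solving
$$r_{t+1}=\lambda r_t$$
for $y_{t+L}$. Every $g_\lambda$ predicts noise-free data perfectly, and its hidden mode is $\lambda$.

**Proposition 7 (Sharpness).** The following hold for the plant (9).

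(a) For each $\eta\in[0,\tan^2\theta]$, the predictor with hidden mode $\lambda=\rho_L(\eta)$ has excess $\eta$. Hence the rate in Theorem 3 is attained.

(b) The predictor $g_1$ satisfies (5) with $\eta=\eta_L$ for every $\sigma$. Its model is not stabilizable, and on the infinite horizon $J^{\sf M}_\delta(\pi)=+\infty$ for every policy and every $\delta>0$.

(c) Let the data segments be i.i.d. uniform on $\mathcal S$, let $M$ be large, and fix $\epsilon>0$. There is $c>0$ such that, if $\sigma$ is small and $1\le T\le c\sigma^{-n_{\sf s}/2}$, then with probability at least $1/2$ some $g\in\mathcal G_M$ satisfies (8) and has $\eta_g>\eta_L$.

*Proof.* See Appendix F. ∎

For the window length $L=5$ used in [1], the threshold is $\eta_5=7-4\sqrt3\approx0.072$. At small noise, an excess of $7\%$ is therefore safe for every plant satisfying Assumption 1, while $7.2\%$ is not.

## V. Conclusions

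For smooth observable plants with small bounded noise, one-step accuracy on noisy data forces the hidden dynamics of a learned model to be stable. The required relative accuracy is a sharp function of the window length alone. Such a model can replace the plant in robust control design over any horizon, and least squares produces one from sufficiently rich data.

The rate and the threshold are plant-independent, but the admissible noise level and the other constants are not. Our equivalence concerns worst-case costs and loses a constant factor in the disturbance level, whereas the LTI equivalence in [1] is exact. Large noise, closed-loop records and chance-constrained designs remain open.

## Appendix A: Proof of Lemma 2

**Claim 2.1.** For $g\in\mathcal G_M$, we have $|Db_g|\le C\sqrt{\beta_g}$ on $\mathcal S$. The matrix $\tilde G_g:=G_g+(\partial_xb_g)\mathcal O^\dagger$ is exact.

*Proof.* The first two derivatives of $b_g$ are uniformly bounded, so we may assume $\beta_g\le1$. For $s,s'\in\mathcal S$ and $\gamma\in(0,1]$, Taylor's theorem at the point $s+\gamma(s'-s)\in\mathcal S$ gives
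$$|Db_g(s)(s'-s)|\le2\beta_g/\gamma+C\gamma .$$
Optimize over $\gamma$ and let $s'$ range over a ball in $\mathcal S$. Exactness follows from $\partial_xb_g=\mathcal O_+-G_g\mathcal O$ and $\mathcal O^\dagger\mathcal O=I$. ◆

(a) Let $W:=\mathbb E[\nu_+\nu^\top]$, and take the Gauss–Markov predictor
$$G_*:=WV^{-1}+(\mathcal O_+-WV^{-1}\mathcal O)(\mathcal O^\top V^{-1}\mathcal O)^{-1}\mathcal O^\top V^{-1}.$$
It is exact, and $(W-G_*V)a=0$ whenever $\mathcal O^\top a=0$. This is the stated orthogonality. For exact $G$ we have $(G-G_*)\mathcal O=0$, which gives (4). Since $v_L$ enters only $\nu_+$, we have $S_*\succeq\Sigma^{\sf v}$.

(b) The map $s\mapsto(\mathbf u,H(s))$ is an injective immersion on the compact set $\mathcal S$, so it embeds a neighborhood of $\mathcal S$. A tubular neighborhood provides a smooth map $\chi$ with $\chi(\mathbf u,H(s))=x$. Near the image of $\mathcal S$, set $\hat s:=(\chi(\mathbf u,\mathbf y),\mathbf u)$ and
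$$g_*(\mathbf u,\mathbf y):=H_+(\hat s)+G_*(\hat s)\big(\mathbf y-H(\hat s)\big).$$
Extend $g_*$ by a smooth cutoff. Its bias is zero, and its output Jacobian is $\mathcal O_+\partial_{\mathbf y}\chi+G_*(I-\mathcal O\,\partial_{\mathbf y}\chi)=G_*$.

(c) By (3),
$$\mathbb E\,\varepsilon_g=b_g+O(\sigma^2),\qquad\mathrm{Cov}(\varepsilon_g)=\sigma^2S(s,G_g)+O(\sigma^3). \tag{10}$$
Claim 2.1 and (4) give $S(s,G_g)\succeq S_*-C\sqrt{\beta_g}\,I$. The second moment of $\varepsilon_g$ dominates both its covariance and the outer product of its mean. Together with $S_*\succeq\Sigma^{\sf v}\succ0$, these facts give all three assertions. ∎

## Appendix B: Proof of Theorem 3

Along the trajectory, define
$$\xi_{t+1}=A_t\xi_t+w_t,\qquad \psi_t=Dh(x_t)\xi_t+v_t,\qquad\xi_0=0 .$$
Then
$$\psi_{[t,t+L)}=\mathcal O(s_t)\xi_t+\nu_t,\qquad\psi_{t+L}=\mathcal O_+(s_t)\xi_t+\nu_{+,t},$$
where $(\nu_t,\nu_{+,t})$ is the noise response of Section III-A for the segment $s_t$. By exactness,
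$$\psi_{[t+1,t+L+1)}=\mathbf A_t\psi_{[t,t+L)}+\mathrm{col}(0,\ \nu_{+,t}-G_t\nu_t). \tag{11}$$

Take $a_k$ with $\mathcal O(s_k)^\top a_k=0$, and set $a_t:=\mathbf A_t^\top a_{t+1}$. By (6), $\mathcal O(s_t)^\top a_t=0$ for every $t$. Define the random variables
$$r_t:=a_t^\top\psi_{[t,t+L)}=a_t^\top\nu_t .$$
Write $\|\cdot\|$ for the $L^2$ norm, so that $\|r_t\|^2=a_t^\top V(s_t)a_t$. By the dual formula for $|\cdot|_s$, it suffices to show
$$\|r_0\|\le\mathrm e\,\rho_L(\bar\eta)^k\|r_k\|. \tag{12}$$

We may assume $r_0\ne0$, in which case every $r_t$ is nonzero. Let
$$c_t:=\frac{|\mathbb E[r_tr_{t+1}]|}{\|r_t\|\,\|r_{t+1}\|},\qquad\eta_t:=\eta(s_t,G_t).$$

**Claim 3.1.** $\|r_t\|\le\big(c_t+\sqrt{\eta_t(1-c_t^2)}\big)\|r_{t+1}\|$.

*Proof.* Let $\ell\in\mathbb R^p$ be the last block of $a_{t+1}$. By (11), $r_{t+1}=r_t+q_*+q'$, where
$$q_*:=\ell^\top\big(\nu_{+,t}-G_*(s_t)\nu_t\big),\qquad q':=\ell^\top\big(G_*(s_t)-G_t\big)\nu_t .$$
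By Lemma 2(a), $q_*$ is orthogonal to both $r_t$ and $q'$. By (4), $\|q'\|^2\le\eta_t\|q_*\|^2$.

Write $q_*+q'=\gamma r_t+q^\perp$ with $q^\perp$ orthogonal to $r_t$. Then
$$|\gamma|\,\|r_t\|\le\|q'\|\le\sqrt{\eta_t}\,\|q_*\|\le\sqrt{\eta_t}\,\|q^\perp\| .$$
Since $r_{t+1}=(1+\gamma)r_t+q^\perp$, we also have
$$|1+\gamma|\,\|r_t\|=c_t\|r_{t+1}\|,\qquad\|q^\perp\|=\sqrt{1-c_t^2}\,\|r_{t+1}\|.$$
The claim follows from $1\le|1+\gamma|+|\gamma|$. ◆

**Claim 3.2.** $\sum_{t<k}c_t\le(k+1)\cos\theta$.

*Proof.* Let $\mathcal H_j$ be the span of the entries of $w_j$ and $v_j$. These spaces are mutually orthogonal, and
$$r_t\in\mathcal H_t\oplus\cdots\oplus\mathcal H_{t+L-1}.$$
Let $\alpha_{t,j}$ be the norm of the component of $r_t/\|r_t\|$ in $\mathcal H_j$. For each $j$, it vanishes outside $L$ consecutive values of $t$.

The $L\times L$ tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12$ has largest eigenvalue $\cos\theta$. Hence
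$$\sum_{t<k}c_t\le\sum_j\sum_{t<k}\alpha_{t,j}\alpha_{t+1,j}\le\cos\theta\sum_j\sum_{t\le k}\alpha_{t,j}^2=(k+1)\cos\theta .\quad ◆$$

Let $\bar c:=\frac1k\sum_{t<k}c_t$ and $\phi(c):=c+\sqrt{\bar\eta(1-c^2)}$. Claim 3.1, the AM–GM inequality and the Cauchy–Schwarz inequality give
$$\Big(\frac{\|r_0\|}{\|r_k\|}\Big)^{1/k}\le\frac1k\sum_{t<k}\Big(c_t+\sqrt{\eta_t(1-c_t^2)}\Big)\le\phi(\bar c).$$
By Claim 3.2, $c':=\bar c/(1+1/k)\le\cos\theta$. Therefore
$$\phi(\bar c)\le(1+1/k)\,\phi(c')\le(1+1/k)\,\rho_L(\bar\eta).$$
Since $(1+1/k)^k\le\mathrm e$, this proves (12). ∎

## Appendix C: Proof of Theorem 4

Write $\beta:=\beta_g$. Assumption 1 and compactness give two facts.

- **(F1)** $|x-x'|\le C|H(x,\mathbf u)-H(x',\mathbf u)|$ for all $x,x'\in\mathcal X$ and $\mathbf u\in\mathcal U^L$.
- **(F2)** There is $\mu>0$ such that, if $s\in\mathcal S$ and $H(s)$ is within $\mu$ of $\mathcal Y^L$, then the ball of radius $\mu$ around $f(x,u_0)$ lies in $\mathcal X$.

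For an admissible sequence, $\mathbf y_t\in\mathcal Y^L$ whenever $t\le\tau-L$.

(a) Suppose $x_t\in\mathcal X$ and $t\le\tau-L$, and let $s_t:=(x_t,\mathbf u_t)$. Then $\mathbf y_t$ and $y_{t+L}$ are within $C\delta$ of $H(s_t)$ and $H_+(s_t)$. Thus
$$|y_{t+L}-g(\mathbf u_t,\mathbf y_t)|\le\beta+C\delta .$$
For small $\delta$, (F2) gives $x_{t+1}\in\mathcal X$. Induction proves (a).

(b) We first establish a contraction over a fixed number of steps.

**Claim 4.1.** There are $k\ge1$ and $\delta_1\in(0,1]$ such that, whenever $d_t,\delta,\beta\le\delta_1$,
$$d_{t+j}\le C(d_t+\delta+\beta)\quad(j\le k),\qquad d_{t+k}\le\rho^kd_t+C(\delta+\beta),$$
for all indices not exceeding $\tau-L+1$.

*Proof.* Choose $\eta'>\eta$ with $\rho_L(\eta')<\rho$. By Claim 2.1, for small $\beta$ the exact matrices $\tilde G_g$ have excess at most $\eta'$.

The matrices $V$ and $V^{-1}$ are bounded on $\mathcal S$. By Theorem 3, we can therefore fix $k$ such that the products built from $\tilde G_g$ satisfy
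$$\mathrm{dist}\big(\mathbf A_{k-1}\cdots\mathbf A_0\zeta,\ \mathrm{Range}\,\mathcal O(s_k)\big)\le\tfrac12\rho^k|\zeta| \tag{13}$$
along every noise-free trajectory in $\mathcal S$. Constants below may depend on $k$.

Let $\bar x_0$ attain $d_t$. Run the noise-free plant from $\bar x_0$ with the given inputs, obtaining $s_j=(\bar x_j,\mathbf u_{t+j})$. Set $\zeta_j:=\mathbf y_{t+j}-H(s_j)$. As long as $s_j\in\mathcal S$,
$$|\zeta_{j+1}|\le(1+M)|\zeta_j|+\delta+\beta. \tag{14}$$
For small $\delta_1$, induction with (F2) shows that the $\mu$-balls around $\bar x_1,\dots,\bar x_k$ lie in $\mathcal X$. This proves the first bound.

Taylor's theorem and Claim 2.1 give
$$\zeta_{j+1}=\mathbf A_j\zeta_j+O\big(\delta+\beta+\sqrt\beta\,|\zeta_j|+|\zeta_j|^2\big).$$
Combining this with (13), we find $\xi$ with $|\xi|\le Cd_t$ and
$$|\zeta_k-\mathcal O(s_k)\xi|\le\big(\tfrac12\rho^k+C\sqrt{\delta_1}\big)d_t+C(\delta+\beta).$$
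For small $\delta_1$ we have $\bar x_k+\xi\in\mathcal X$, and
$$H(\bar x_k+\xi,\mathbf u_{t+k})=H(s_k)+\mathcal O(s_k)\xi+O(d_t^2).$$
Reducing $\delta_1$ once more gives the second bound. ◆

Choose $\delta_0$ sufficiently small relative to $\delta_1$. Then Claim 4.1 keeps $d_0,d_k,d_{2k},\dots$ below $\delta_1$, and iterating it proves (7).

Finally, let $\hat x_t$ attain $d_t$. Then $|y_t-h(\hat x_t)|\le d_t$. For $t\le\tau-L$, (F2) gives $f(\hat x_t,u_t)\in\mathcal X$. By (F1) and (14),
$$|\hat x_{t+1}-f(\hat x_t,u_t)|\le C(d_{t+1}+d_t+\delta+\beta).$$
If $\tau<\infty$, continue without noise from $\hat x_{\tau-L+1}$. This matches the remaining outputs to within $d_{\tau-L+1}$. By (7), these states exhibit the sequence as a $C(d_0+\delta+\beta)$-trajectory of the plant. ∎

## Appendix D: Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* The measured window has $d_0\le C\sigma\le\delta$. Take a $\sigma$-trajectory of the plant that obeys $\pi$.

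If its outputs stay in $\mathcal Y$, Theorem 4(a) makes it a $\delta$-trajectory of the model. Otherwise, its restriction up to the first exit is admissible, and hence is a $\delta$-trajectory of the model. Any continuation of that restriction has infinite cost.

In both cases its cost is at most $J^{\sf M}_\delta(\pi)$, which proves the first inequality. The second follows in the same way from Theorem 4(b). ∎

*Proof of Corollary 4.2.* The reference segments lie in $\mathcal S$ by Assumption 1(b). Let $E_t$ be the Jacobian of $s\mapsto(\mathbf u,H(s))$ at these segments. Both $E_t$ and $E_t^\dagger$ are uniformly bounded.

In the linearized model, replace $Dg$ by $Dg+(Db_g)E_t^\dagger$. By Claim 2.1, this is a change of size $O(\sqrt{\beta_g})$. The corrected Jacobian times $E_t$ equals $DH_+$. Hence, for every input, the corrected system maps $\mathrm{Range}\,E_t$ into $\mathrm{Range}\,E_{t+1}$.

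On these subspaces the system is the linearized plant with an input delay of $L$ steps. Applying the given gains to the state predicted $L$ steps ahead stabilizes it. Extend this feedback to all windows through $E_t^\dagger$.

On the quotient by $\mathrm{Range}\,E_t$, the closed loop is the hidden dynamics. For small $\beta_g$, these are uniformly exponentially stable by Theorem 3. The closed loop is block triangular with bounded coupling, so it is uniformly exponentially stable. It remains so after the small correction is removed.

Let $\tilde{\mathbf z}_t$ denote the state of the linearized model. By stabilizability, the optimal quadratic cost from time $t$ is at most $C|\tilde{\mathbf z}_t|^2$. The finite-horizon Riccati solutions therefore converge, and the limiting gains are bounded. Every new entry of the window is penalized, so the optimal closed loop satisfies
$$\sum_{j\ge0}|\tilde{\mathbf z}_{t+j}|^2\le C|\tilde{\mathbf z}_t|^2\quad\text{for all }t.$$
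These tail sums decay geometrically, which gives uniform exponential stability.

By Theorem 4(a), while the constraints hold, $\mathbf z_t-\mathbf z_t^{\sf r}$ obeys this linear closed loop with a perturbation $O(\sigma+\beta_g+|\mathbf z_t-\mathbf z_t^{\sf r}|^2)$. Variation of constants and induction give the stated bound, which also keeps the constraints satisfied. ∎

## Appendix E: Proof of Theorem 6

Let $\epsilon\in(0,\frac12)$, to be chosen below, and suppose $\sigma\le\epsilon^3$. Constants are independent of $\epsilon$ unless written $C_\epsilon$.

By (3), there is $K\ge1$ with $|\varepsilon_g-b_g(s)|\le K\sigma$ for all $g\in\mathcal G_M$, all $s\in\mathcal S^+$ and all noise values. Define the bounded loss and its conditional mean by
$$\ell_g:=\min\big\{|\varepsilon_g|^2/\sigma^2,\,16K^2\big\}-|\varepsilon_{g_*}|^2/\sigma^2,\qquad\bar\ell_g(s):=\mathbb E[\ell_g\mid s].$$
Let $\bar\varpi$ be the average of the $T$ conditional densities in Assumption 5.

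**Claim 6.1.** If $T\ge C_\epsilon\big(\sigma^{-n_{\sf s}/2}+\log(2/\alpha)\big)$, then with probability at least $1-\alpha/2$, every $g$ satisfying (8) has $\int\bar\ell_g\,\bar\varpi\le C\epsilon$.

*Proof.* We use the following entropy bound [20, Thm. 2.7.1]. On a bounded convex subset of $\mathbb R^{n_{\sf s}}$ with nonempty interior, a bounded subset of $C^j$ has a uniform $\gamma$-net of log-cardinality at most $C\gamma^{-n_{\sf s}/j}$.

Apply it to $b_g$ with $j=2$ and $\gamma=\epsilon\sigma$, and to $G_g$ with $j=1$ and $\gamma=\epsilon$. This partitions $\mathcal G_M$ into at most $\exp(C_\epsilon\sigma^{-n_{\sf s}/2})$ cells. By (3), the losses within a cell differ uniformly by at most $C\epsilon$.

Apply Azuma's inequality to one representative of each cell and take a union bound. With the stated probability, $\int\bar\ell_g\bar\varpi$ exceeds the sample mean of $\ell_g$ by at most $C\epsilon$, for all $g$. Under (8), that sample mean is at most $\epsilon$. ◆

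**Claim 6.2.** Let $\Lambda_g:=|G_g-G_*|^2+|b_g|^2$. There is a set $Z_g\subset\mathcal S^+$ of volume at most $C\epsilon$ such that
$$\bar\ell_g\ge c\Lambda_g-C\epsilon-C\,\mathbf 1_{Z_g}.$$

*Proof.* The function $\Lambda_g$ is uniformly bounded. We distinguish three cases.

1. Where $|b_g|>3K\sigma$, we have $|\varepsilon_g|\ge2K\sigma$. Hence $\bar\ell_g\ge3K^2\ge c\Lambda_g$.
2. Where $|b_g|\le3K\sigma$ and $|\partial_xb_g|\le\epsilon$, the loss is not truncated, and the exact matrix $\tilde G_g$ is within $C\epsilon$ of $G_g$. By (10) and (4),
$$\bar\ell_g\ge\mathrm{tr}\big(S(s,G_g)-S_*\big)-C\sigma\ge c\Lambda_g-C\epsilon .$$
3. Let $Z_g$ be the remaining set. There the inequality holds by boundedness.

It remains to bound the volume of $Z_g$. At each of its points, some partial derivative of some component of $b_g$ exceeds $c\epsilon$ in magnitude. Fix this component and coordinate direction.

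Divide each line in that direction, within $\mathcal S^+$, into $O(1/\epsilon)$ intervals on which this derivative varies by at most $c\epsilon/2$. On an interval containing such a point, the component is monotone with slope at least $c\epsilon/2$ in magnitude. It is therefore at most $3K\sigma$ in magnitude only on a length $O(\sigma/\epsilon)$.

Summing over components and directions, Fubini's theorem gives $\mathrm{vol}(Z_g)\le C\sigma/\epsilon^2\le C\epsilon$. ◆

The two claims and the density bounds give $\int_{\mathcal S}\Lambda_g\le C\epsilon$ for every $g$ satisfying (8). The functions $\Lambda_g$ are nonnegative and uniformly Lipschitz on the convex body $\mathcal S$. Therefore
$$\max_{\mathcal S}\Lambda_g\le C\epsilon^{1/(n_{\sf s}+1)}.$$
Choosing $\epsilon$ small gives $\eta_g\le\eta$ and $\beta_g\le\beta$.

For the last bound, cover $\mathcal S$ by $O(\sigma^{-n_{\sf s}/2})$ balls of radius $\sqrt\sigma$ centered in $\mathcal S$. The part of each ball inside $\mathcal S$ misses all data segments with probability at most $\exp(-cT\sigma^{n_{\sf s}/2})$. For the stated $T$, none is missed with probability at least $1-\alpha/2$. Claim 2.1 then yields
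$$\beta_g\le\max_i|\varepsilon_g^i|+K\sigma+C\sqrt{\beta_g\sigma}.$$
Since $C\sqrt{\beta_g\sigma}\le\frac12\beta_g+\frac12C^2\sigma$, the result follows. ∎

## Appendix F: Proof of Proposition 7

(a) The kernel of $\mathcal O^\top$ is spanned by $a$, so the exact matrices are precisely the output Jacobians of the predictors $g_\lambda$. On noisy data,
$$r_t=\sigma a^\top v_{[t,t+L)},\qquad\varepsilon_{g_\lambda}=(r_1-\lambda r_0)/a_{L-1}.$$
Since $\sum_ja_ja_{j+1}=|a|^2\cos\theta$, the error variance is proportional to
$$1-2\lambda\cos\theta+\lambda^2=\sin^2\theta+(\lambda-\cos\theta)^2 .$$
Hence $\eta_{g_\lambda}=(\lambda-\cos\theta)^2/\sin^2\theta$. Moreover, $a^\top\mathbf A_t=\lambda a^\top$, so the hidden seminorm is multiplied by exactly $|\lambda|$ at each step.

(b) Setting $\lambda=1$ gives the excess $\tan^2(\theta/2)=\eta_L$, and (3) has no remainder for this plant. The model satisfies $r_{t+1}=r_t$ for every input, so it is not stabilizable.

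A constant disturbance $\delta$ increases $r_t$ by $a_{L-1}\delta$ at each step. Since $r_t$ is bounded while the constraints hold, every policy eventually violates them.

(c) Call a record *isolated* if no other regressor $(\mathbf u,\mathbf y)$ lies within $\sqrt\sigma$ of its own. Two regressors this close have segments within $C\sqrt\sigma$ of each other. Thus a given record fails to be isolated with probability at most $CT\sigma^{n_{\sf s}/2}$.

Start from $g_2$, whose residuals are $O(\sigma)$. At each isolated regressor, add a smooth bump of radius $\sqrt\sigma/2$ that cancels the residual. The bumps have disjoint supports, first derivatives $O(\sqrt\sigma)$ and second derivatives $O(1)$. The resulting $g$ lies in $\mathcal G_M$ for large $M$, and for small $\sigma$,
$$\eta_g\ge\eta_{g_2}-C\sqrt\sigma>\eta_L .$$

Only records that are not isolated contribute to the training error, so $\mathbb E\,\mathcal R(g)\le CT\sigma^{n_{\sf s}/2}\sigma^2$. For small $c$, Markov's inequality gives $\mathcal R(g)\le\epsilon\sigma^2$ with probability at least $1/2$. This implies (8). ∎
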